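# Negative prices in the SDP relaxation of an optimal power flow problem with fixed voltage magnitudes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a feasible optimal active power flow problem with fixed voltage magnitudes, two-sided injection bounds, and angle limits of at most $\arctan(b/g)$. Its convex relaxation is known to be exact for increasing costs, and can fail when some prices are negative. We ask what the relaxation still computes in that case. We prove that, for every choice of signs, the corresponding Pareto-front is a Cartesian product of two sets, and that convexification leaves one factor unchanged. Hence, for non-zero prices, the relaxation always returns optimal injections at the positively priced nodes. On a tree with $m$ nodes, the injections at the $\kappa$ negatively priced nodes are obtained by serving these nodes in some order. The $\kappa!$ orders give at most $8^{\kappa-1}$ outcomes, so that one semi-definite program and $2^{O(\kappa)}m$ real operations yield a global solution. Under the exponential time hypothesis, the dependence on $\kappa$ cannot be subexponential. On meshed networks with phase shifters the product structure persists, but one negative price already makes the problem strongly NP-hard.

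**Keywords** Electric power distribution network · Optimal power flow · Convex relaxation · Pareto-front · Negative prices

**Mathematics Subject Classification** 90C22 · 90C26 · 90C29 · 90C35

## 1 Introduction

The optimal power flow (OPF) problem minimizes a cost over the power injections that a network can carry. It is non-convex, and it is often replaced by a semi-definite programming (SDP) relaxation.

On a tree with fixed voltage magnitudes and suitably bounded angles, this relaxation is exact whenever the problem is feasible, even with lower bounds on the injections. The statement is due to Lavaei et al. (2014), and proofs are given by Low (2014) and by Desveaux and Handa (2023). The reason is that the feasible set and its convexification have the same Pareto-front. Sojoudi et al. (2019) proved that, on any graph whose lines can be controlled independently, the relaxation still finds the optimal injections.

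These results require an increasing cost. A subsidized generator that bids a negative price violates this requirement. The relaxation is then rewarded for dissipating power, and it can create losses that no line would produce.

Less is known in this regime. Palma-Behnke et al. (2013) identify negative nodal prices as the sign that a local optimum may fail to be global. In a model with variable voltages, Gan et al. (2015) allow non-monotone costs at most nodes, but need an unconstrained substation with a strictly increasing cost. Liu and Paolone (2026) handle other objective directions by penalizing the losses, and obtain inner approximations. Dvijotham et al. (2017) treat general separable costs on trees by discretization, and find an $\varepsilon$-feasible point in time polynomial in $1/\varepsilon$.

The Pareto-front studied by Desveaux and Handa is one of $2^m$ fronts of the same feasible set, one for each choice of the signs of the $m$ prices. This paper asks what the other fronts are, and how much of them survives convexification. We keep the same model and angle assumption, and we assume feasibility. Let $K$ be the set of negatively priced nodes, $\kappa=|K|$, and $L$ the set of the other nodes. We prove the following.

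- Each front is the product of a set of injections on $K$ and a set of injections on $L$. The second factor is unchanged by convexification (Theorem 1). The error of the relaxation is thus confined to the injections on $K$. This also holds on meshed networks with phase shifters, and the case $K=\varnothing$ recovers the exactness of the injections in the results above.
- On a tree, for linear or concave strictly decreasing costs on $K$, the optimal injections on $K$ belong to a list of at most $8^{\kappa-1}$ vectors. This list is independent of the costs, and is computed in $2^{O(\kappa)}m$ real operations (Theorems 2 and 3).
- Under standard complexity hypotheses, neither the exponential dependence on $\kappa$ nor the tree structure can be removed (Theorem 4).

For lossless networks, the product structure and the role of priority orders belong to the theory of polymatroids (Edmonds 1970; Megiddo 1974), and it is optimal to serve the nodes in order of price. With losses, the feasible set is curved and the price order can be wrong. We also bound its error (Proposition 1). To our knowledge, these results are new for lossy networks.

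The model is presented in Sect. 2 and the signed Pareto-fronts in Sect. 3. Section 4 treats one line, Sect. 5 a general network and Sect. 6 a tree. Section 7 contains a numerical example and the hardness results, and Sect. 8 concludes.

## 2 Modeling of the network

### 2.1 Physical formulation

Let $\Sigma=(S,E)$ be a connected graph with $S=\{1,\dots,m\}$ and $m\ge2$. Each line $\{i,k\}\in E$ gives two oriented edges $(i,k)$ and $(k,i)$, and we write $i\sim k$. Node $i$ has a fixed voltage magnitude $V_i>0$. Line $\{i,k\}$ has a conductance $g_{ik}>0$ and a susceptance $b_{ik}>0$. The active power sent from $i$ to $k$ is

$$F_{ik}=V_i^2g_{ik}+V_iV_k\big(b_{ik}\sin\theta_{ik}-g_{ik}\cos\theta_{ik}\big),\tag{1}$$

where $\theta_{ki}=-\theta_{ik}$. The thermal constraint is $|\theta_{ik}|\le\overline\theta_{ik}$. Equivalently, it reads $F_{ik}+F_{ki}\le\overline F_{ik}$, where $\overline F_{ik}$ is the loss at the angles $\pm\overline\theta_{ik}$.

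The angles of the different lines are treated as independent variables. On a tree, every such choice comes from nodal voltage angles. On a graph with cycles, this models a network with phase shifters on the lines outside a spanning tree.

The injection at node $i$ is subject to finite bounds:

$$P_i=\sum_{k\sim i}F_{ik},\qquad \underline P_i\le P_i\le\overline P_i .\tag{2}$$

We write $P=AF$ for the first relation, and $\mathcal B$ for the box defined by the second. Reactive power is not constrained.

### 2.2 Set formulation and relaxation

Let $\mathcal F_{ik}\subset\mathbb R^2$ be the arc described by $(F_{ik},F_{ki})$ for $|\theta_{ik}|\le\overline\theta_{ik}$. We set

$$\mathcal F=\prod_{\{i,k\}\in E}\mathcal F_{ik},\qquad \mathcal C=\prod_{\{i,k\}\in E}\operatorname{conv}(\mathcal F_{ik}),\qquad \mathcal P=A\mathcal F\cap\mathcal B,\qquad \mathcal R=A\mathcal C\cap\mathcal B .$$

The sets $\mathcal P\subset\mathcal R$ are compact. The problem and its relaxation are

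$$\min_{P\in\mathcal P}J(P)\quad(\mathrm{OPF}),\qquad\qquad \min_{P\in\mathcal R}J(P)\quad(\overline{\mathrm{OPF}}).$$

On a tree, $(\overline{\mathrm{OPF}})$ is the usual SDP relaxation. The variable of that relaxation is a hermitian matrix $W\succeq0$ with $W_{ii}=V_i^2$. It imposes (2) and $F_{ik}+F_{ki}\le\overline F_{ik}$ on the flows

$$F_{ik}=V_i^2g_{ik}+b_{ik}\operatorname{Im}W_{ik}-g_{ik}\operatorname{Re}W_{ik}.$$

Entries prescribed on the edges of a tree have a positive semi-definite completion if and only if $|W_{ik}|\le V_iV_k$ on each edge (Grone et al. 1984). Together with the thermal constraint, this inequality says exactly that $(F_{ik},F_{ki})\in\operatorname{conv}(\mathcal F_{ik})$. Desveaux and Handa (2023) also use a larger set, a sector of ellipse. Our statements concern the set defined by the SDP above.

The following assumptions hold throughout the paper.

**Assumption A₁** *Every line satisfies $0<\overline\theta_{ik}\le\arctan(b_{ik}/g_{ik})$.*

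**Assumption A₂** *The set $\mathcal P$ is non-empty.*

## 3 Signed Pareto-fronts

Vectors are compared componentwise, and $x\prec y$ means $x\le y$ and $x\ne y$. A function $h$ is *strictly increasing* if $x\prec y$ implies $h(x)<h(y)$, and *strictly decreasing* if $-h$ is strictly increasing. The Pareto-front $\mathcal O(\mathcal A)$ of a set $\mathcal A$ is the set of its minimal elements. We denote by $\mathcal O^+(\mathcal A)$ the set of its maximal elements.

Let $K\subset S$, $L=S\setminus K$ and $\kappa=|K|$. We write $P=(P_K,P_L)$, and we denote by $\mathcal A_K$ and $\mathcal A_L$ the corresponding projections of a set $\mathcal A\subset\mathbb R^m$.

**Definition 1** The *$K$-front* $\mathcal O_K(\mathcal A)$ is the set of $P\in\mathcal A$ such that no $Q\in\mathcal A\setminus\{P\}$ satisfies $Q_K\ge P_K$ and $Q_L\le P_L$.

**Definition 2** A *signed cost* is a function $J(P)=J^-(P_K)+J^+(P_L)$, where $J^-$ is continuous and strictly decreasing on $\mathcal B_K$, and $J^+$ is continuous and strictly increasing on $\mathcal B_L$.

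A linear cost with non-zero prices is a signed cost. A node with a fixed injection can be given any positive price without changing the problem.

The minimizers of a signed cost on $\mathcal A\subset\mathcal B$ lie in $\mathcal O_K(\mathcal A)$. For a general set, this front expresses a trade-off between $P_K$ and $P_L$: for a disc and $\kappa=1$, it is a quarter of a circle. We will see that there is no such trade-off in $\mathcal P$ or in $\mathcal R$.

## 4 Network of one transmission line

Let $I_{ik}$ be the compact interval of the values of $F_{ik}$ on $\mathcal F_{ik}$.

**Lemma 1** *The arc $\mathcal F_{ik}$ is the graph of a continuous, strictly decreasing and strictly convex bijection $f_{ik}:I_{ik}\to I_{ki}$, whose inverse is $f_{ki}$. Moreover,*

$$\operatorname{conv}(\mathcal F_{ik})=\{(x,y):\ x\in I_{ik},\ f_{ik}(x)\le y\le\overline F_{ik}-x\}.\tag{3}$$

*If $z\le z''\le z'$ with $z,z'\in\operatorname{conv}(\mathcal F_{ik})$, then $z''\in\operatorname{conv}(\mathcal F_{ik})$.*

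*Proof* We drop the indices of $b$, $g$ and $\theta$. The derivatives of $F_{ik}$ and $F_{ki}$ with respect to $\theta$ are $V_iV_k(b\cos\theta+g\sin\theta)$ and $-V_iV_k(b\cos\theta-g\sin\theta)$. By A₁, the first is positive and the second is negative for $|\theta|<\overline\theta$. The arc is therefore a graph, with slope

$$-\frac{b-g\tan\theta}{b+g\tan\theta}.\tag{4}$$

This slope is negative and strictly increasing in $\theta$. Both ends of the arc lie on the line $x+y=\overline F_{ik}$, which gives (3).

Finally, the first coordinate of $z''$ lies in $I_{ik}$. The lower inequality in (3) passes from $z$ to $z''$, and the upper one passes from $z'$ to $z''$. □

## 5 General network

In this section, $\Sigma$ may have cycles. The main tool is an exchange property between two injection vectors, which need not be comparable. It is inspired by the result of Sojoudi et al. (2019) that the injection region contains the box between any two of its comparable points.

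We use the Poincaré–Miranda theorem (see Kulpa 1997): a continuous map $\Phi:[0,1]^m\to\mathbb R^m$ has a zero if, for every $i$, we have $\Phi_i\ge0$ on the face $t_i=0$ and $\Phi_i\le0$ on the face $t_i=1$.

**Lemma 2** *Let $\mathcal A$ be $\mathcal P$ or $\mathcal R$. For all $P\in\mathcal A$ and $P'\in\mathcal R$, there exists $Q\in\mathcal A$ such that $Q_K\ge P_K$ and $Q_L\le P'_L$.*

*Proof* Write $P=AF$ and $P'=AF'$ with $F,F'\in\mathcal C$, choosing $F\in\mathcal F$ if $\mathcal A=\mathcal P$. We say that $(i,k)$ is *falling* if $F'_{ik}<F_{ik}$. For $t\in[0,1]^m$, we define

$$G_{ik}(t)=\begin{cases}(1-t_i)F_{ik}+t_iF'_{ik}&\text{if $(i,k)$ is falling},\\ \max\{F_{ik},\,f_{ki}(G_{ki}(t))\}&\text{if $(k,i)$ is falling and $(i,k)$ is not},\\ F_{ik}&\text{if neither is falling}.\end{cases}$$

This map is continuous.

*1st step: we have $G(t)\in\mathcal C$, and $G(t)\in\mathcal F$ if $F\in\mathcal F$.*

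Consider a line $\{i,k\}$. If neither orientation is falling, its flows are those of $F$. If both are falling, its flows lie between those of $F'$ and those of $F$. If only $(k,i)$ is falling, then $(G_{ik},G_{ki})$ is either the point $(f_{ki}(G_{ki}),G_{ki})$ of the arc, or lies between this point and $(F_{ik},F_{ki})$. Lemma 1 gives $G(t)\in\mathcal C$.

Suppose now that $F\in\mathcal F$ and that $(k,i)$ is falling. Then

$$F'_{ik}\ge f_{ki}(F'_{ki})>f_{ki}(F_{ki})=F_{ik},$$

so $(i,k)$ is not falling. Since $G_{ki}\le F_{ki}$, the maximum defining $G_{ik}$ equals $f_{ki}(G_{ki})$. Hence $G(t)\in\mathcal F$.

*2nd step: behavior on the faces of the cube.*

If $(i,k)$ is not falling, then $F_{ik}\le G_{ik}(t)\le F'_{ik}$. The only non-trivial case is when $(k,i)$ is falling, and then $f_{ki}(G_{ki})\le f_{ki}(F'_{ki})\le F'_{ik}$. Setting $Q(t)=AG(t)$ and summing over the edges leaving $i$, we get

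$$t_i=0\ \Rightarrow\ Q_i(t)\ge P_i,\qquad\qquad t_i=1\ \Rightarrow\ Q_i(t)\le P'_i.\tag{5}$$

*3rd step: choice of $t$.*

We define

$$\tau_i(t)=\begin{cases}(1-t_i)P_i+t_i\max(P_i,P'_i)&\text{if }i\in K,\\ (1-t_i)\min(P_i,P'_i)+t_iP'_i&\text{if }i\in L.\end{cases}$$

We have $\tau_i\le P_i$ when $t_i=0$, and $\tau_i\ge P'_i$ when $t_i=1$. By (5) and the Poincaré–Miranda theorem, there exists $t$ such that $Q(t)=\tau(t)$.

Each $\tau_i(t)$ lies between $P_i$ and $P'_i$, so $Q(t)\in\mathcal B$. By the first step, $Q(t)\in\mathcal A$. The definition of $\tau$ gives $Q_K(t)\ge P_K$ and $Q_L(t)\le P'_L$. □

We can now describe all the fronts.

**Theorem 1** *Suppose that A₁ and A₂ hold, and let $K\subset S$. The projections $\mathcal P_L$ and $\mathcal R_L$ have the same Pareto-front $\mathcal Y$, and*

$$\mathcal O_K(\mathcal P)=\mathcal O^+(\mathcal P_K)\times\mathcal Y,\qquad\qquad\mathcal O_K(\mathcal R)=\mathcal O^+(\mathcal R_K)\times\mathcal Y .$$

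*Proof* Since $\mathcal P\neq\varnothing$, Lemma 2 shows that every element of $\mathcal R_L$ is bounded below by an element of $\mathcal P_L\subset\mathcal R_L$. A minimal element of $\mathcal R_L$ therefore belongs to $\mathcal P_L$, and is minimal there. If an element of $\mathcal P_L$ is not minimal in $\mathcal R_L$, the same remark shows that it is not minimal in $\mathcal P_L$. This proves the first statement.

Let $\mathcal A$ be $\mathcal P$ or $\mathcal R$, and let $u\in\mathcal O^+(\mathcal A_K)$ and $y\in\mathcal Y$. Lemma 2 gives $Q\in\mathcal A$ with $Q_K\ge u$ and $Q_L\le y$. As $u$ is maximal and $y$ is minimal, every such $Q$ equals $(u,y)$. Hence $(u,y)\in\mathcal O_K(\mathcal A)$.

Conversely, let $P\in\mathcal O_K(\mathcal A)$ and $P'\in\mathcal A$. If $P'_L\prec P_L$, then Lemma 2 applied to $(P,P')$ contradicts Definition 1. If $P_K\prec P'_K$, then Lemma 2 applied to $(P',P)$ contradicts it as well. Thus $P_L\in\mathcal Y$ and $P_K\in\mathcal O^+(\mathcal A_K)$. □

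**Corollary 1** *Let $J$ be a signed cost. The function $J^+$ has the same set $Y$ of minimizers on $\mathcal P_L$ and on $\mathcal R_L$. The solution sets of $(\mathrm{OPF})$ and $(\overline{\mathrm{OPF}})$ are respectively*

$$\Big(\operatorname*{arg\,min}_{\mathcal P_K}J^-\Big)\times Y\qquad\text{and}\qquad\Big(\operatorname*{arg\,min}_{\mathcal R_K}J^-\Big)\times Y .$$

*In particular, every solution of the relaxation agrees on $L$ with a solution of $(\mathrm{OPF})$.*

*Proof* On $\mathcal P_L$ as on $\mathcal R_L$, minimizers of $J^+$ exist and lie in $\mathcal Y$. In both cases they are therefore the minimizers on $\mathcal Y$.

For $\mathcal A\in\{\mathcal P,\mathcal R\}$, the minimizers of $J^-$ on $\mathcal A_K$ exist and lie in $\mathcal O^+(\mathcal A_K)$. By Theorem 1, the set of minimizers of $J$ on $\mathcal A_K\times\mathcal A_L$ is thus contained in $\mathcal A$. Since $\mathcal A\subset\mathcal A_K\times\mathcal A_L$, it is the set of minimizers on $\mathcal A$. □

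## 6 Distribution network

It remains to minimize $J^-$ on the set $\mathcal P_K$, which is not convex in general. In this section, $\Sigma$ is a tree and $\kappa\ge1$.

We will often use the following observation. If the sum of the flows leaving a node is known, as well as all these flows but one, then the last flow is known. For $F\in\mathcal F$, so is the opposite flow on the same line. We call *elimination* the repeated use of this remark from the leaves towards a root. It shows that each $P\in\mathcal P$ comes from a unique $F\in\mathcal F$ (Lavaei et al. 2014).

### 6.1 Transfers between two nodes

Let $P=AF\in\mathcal P$ with $F\in\mathcal F$. The oriented edge $(i,k)$ is *saturated* if $F_{ik}=\max I_{ik}$, or equivalently if $F_{ki}=\min I_{ki}$. For distinct nodes $i$ and $k$, we write $i\to k$ when

- $P_i<\overline P_i$ and $P_k>\underline P_k$;
- no oriented edge of the path from $i$ to $k$ is saturated.

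**Lemma 3** *Let $P\in\mathcal P$.*

1. *If $i\to k$, there exists $P'\in\mathcal P$ which differs from $P$ only at $i$ and $k$, and satisfies $P'_i>P_i$.*
2. *If $i\to k$ and $k\to i$, there exist $P',P''\in\mathcal P$ which differ from $P$ only at $i$ and $k$, and satisfy $P\prec\frac12(P'+P'')$.*
3. *If $P'\in\mathcal P$ and $P'_i>P_i$, there exists $k$ such that $i\to k$ and $P'_k<P_k$.*

*Proof* Let $i=q_0,\dots,q_r=k$ be the path from $i$ to $k$. We replace $F_{q_jq_{j+1}}$ by $x_j(s)$, where $x_0(s)=F_{q_0q_1}+s$ and

$$x_j(s)=F_{q_jq_{j+1}}+F_{q_jq_{j-1}}-f_{q_{j-1}q_j}\big(x_{j-1}(s)\big),\qquad 1\le j<r.$$

The opposite flows are changed so as to stay on the arcs. The injections are unchanged, except for

$$P_i(s)=P_i+s,\qquad P_k(s)=P_k-F_{q_rq_{r-1}}+f_{q_{r-1}q_r}\big(x_{r-1}(s)\big).$$

By Lemma 1 and induction, each $x_j$ is continuous, strictly increasing and concave, with $x_j(0)=F_{q_jq_{j+1}}$. Hence $P_k(s)$ is strictly decreasing and strictly convex.

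If $i\to k$, then $P(s)$ is defined and lies in $\mathcal P$ for small $s\ge0$. If $k\to i$, the same holds for small $s\le0$. Statement 1 follows with $P'=P(s)$, and statement 2 with $P'=P(s)$ and $P''=P(-s)$.

For statement 3, let $F'$ be the flow of $P'$. Some neighbor $q_1$ of $i$ satisfies $F'_{iq_1}>F_{iq_1}$, and thus $F'_{q_1i}<F_{q_1i}$. If $P'_{q_1}\ge P_{q_1}$, then $q_1$ has a neighbor $q_2\ne i$ with $F'_{q_1q_2}>F_{q_1q_2}$, and we continue. In a finite tree, this walk stops at a node $k$ with $P'_k<P_k$. Its edges are not saturated for $F$, and we have $P_i<P'_i\le\overline P_i$ and $P_k>P'_k\ge\underline P_k$. □

### 6.2 Priority vectors

**Definition 3** Let $\sigma=(i_1,\dots,i_\kappa)$ be an ordering of $K$. The *priority vector* $u^\sigma$ is the lexicographic maximum of $\mathcal P_K$ for this ordering. It is obtained by maximizing $P_{i_1}$ on $\mathcal P$, fixing this value, maximizing $P_{i_2}$, and so on.

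Priority vectors belong to $\mathcal O^+(\mathcal P_K)$. By Lemma 3(1), every $P\in\mathcal P$ with $P_K=u^\sigma$ satisfies

$$i,k\in K\ \text{ and }\ i\to k\quad\Longrightarrow\quad k\text{ precedes }i\text{ in }\sigma.\tag{6}$$

**Theorem 2** *Suppose that $\Sigma$ is a tree and that A₁ and A₂ hold. If $J^-$ is strictly decreasing and quasi-concave on $\mathcal B_K$, then every minimizer of $J^-$ on $\mathcal P_K$ is a priority vector.*

*Proof* Let $P\in\mathcal P$ be such that $P_K$ is a minimizer. By Lemma 3(1), there is no relation $i\to k$ with $i\in K$ and $k\in L$.

Suppose that $i\to k$ and $k\to i$ with $i,k\in K$. Lemma 3(2) gives

$$J^-(P_K)>J^-\big(\tfrac12(P'_K+P''_K)\big)\ge\min\{J^-(P'_K),J^-(P''_K)\},$$

which is impossible.

Next, $i\to k$ and $k\to l$ imply $i\to l$ when $i\ne l$. Indeed, each oriented edge of the path from $i$ to $l$ lies on the path from $i$ to $k$ or on the path from $k$ to $l$. A shortest cycle of the relation $\to$ on $K$ would thus have length two, so there is no cycle. We can therefore choose an ordering $\sigma$ of $K$ in which $k$ precedes $i$ whenever $i\to k$.

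Assume that $P_K\ne u^\sigma$, and take $P'\in\mathcal P$ with $P'_K=u^\sigma$. At the first node $i$ of $\sigma$ where the two vectors differ, we have $P'_i>P_i$. Lemma 3(3) gives $k$ with $i\to k$ and $P'_k<P_k$. This node belongs to $K$ and precedes $i$, which contradicts the choice of $i$. □

There are $\kappa!$ orderings, but far fewer priority vectors, however large the network is. Below, an *operation* is an arithmetic operation, a comparison or a square root on real numbers. Evaluating $f_{ik}$ amounts to solving a quadratic equation, and takes $O(1)$ operations.

**Theorem 3** *Suppose that $\Sigma$ is a tree and that A₁ and A₂ hold. There are at most $8^{\kappa-1}$ distinct priority vectors, and they can be listed in $O(9^\kappa\kappa^2m)$ operations.*

*Proof* The count is trivial for $\kappa=1$, so we assume $\kappa\ge2$ in the first three steps.

*1st step: reduction to at most $2\kappa-3$ chains.*

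Fix $y\in\mathcal Y$ and let $\mathcal X=\{P\in\mathcal P:P_L=y\}$. By Theorem 1, we have $(u,y)\in\mathcal X$ for every priority vector $u$.

We attach to each $i\in K$ a new leaf $\hat\imath$, called a *terminal*, and we set $F_{\hat\imath i}=P_i$ and $F_{i\hat\imath}=-P_i$. The edge $(\hat\imath,i)$ is said to be saturated if $P_i=\overline P_i$, and $(i,\hat\imath)$ if $P_i=\underline P_i$. For $i,k\in K$, the relation $i\to k$ now means that the path from $\hat\imath$ to $\hat k$ has no saturated oriented edge.

In the extended tree, the sum of the flows leaving an original node $i$ is $y_i$ or $0$, so it is constant on $\mathcal X$. Let $T$ be the smallest subtree containing the terminals. By elimination, the flows on the edges outside $T$ are constant on $\mathcal X$.

A *chain* is a maximal path of $T$ whose interior nodes have degree two in $T$. Since $T$ has $\kappa$ leaves, it consists of at most $2\kappa-3$ chains.

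*2nd step: blocked chains.*

Orient a chain, and let $F,F'$ be the flows of two elements of $\mathcal X$. At an interior node, the two flows leaving along $T$ have a constant sum. On each line, the two flows vary in opposite directions. Hence $F'-F$ has the same sign, positive, negative or zero, on all the oriented edges of the chain.

We say that the chain is *blocked* in this direction if one of these oriented edges is saturated. If it is blocked in the same direction for $F$ and for $F'$, then $F'-F$ is non-positive on one edge and non-negative on one edge. It therefore vanishes on the chain. Thus the blocking direction determines the flows on a blocked chain.

*3rd step: counting.*

Consider $(u,y)$, where $u$ is a priority vector. By (6), the path between any two terminals contains a blocked chain. Choose an inclusion-minimal family of blocked chains whose removal separates all the terminals, each chain being viewed as a single edge.

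Each remaining component contains exactly one terminal, since a component without terminal could be joined back to a neighboring one. The family therefore has $\kappa-1$ chains.

The family and one blocking direction for each of its chains determine the flows on these chains. Elimination towards the terminal of each component then determines the other flows, and hence $u$. The number of priority vectors is thus at most

$$\binom{2\kappa-3}{\kappa-1}2^{\kappa-1}\le8^{\kappa-1}.$$

*4th step: computation.*

Root $\Sigma$ at a node $r$. For $i\ne r$ with parent $k$, let $X_i$ be the set of values of $F_{ik}$ compatible with the constraints on the line $\{i,k\}$ and in the subtree of $i$. Then

$$X_i=I_{ik}\cap\Big([\underline P_i,\overline P_i]-\sum_{n\text{ child of }i}f_{ni}(X_n)\Big),$$

and the range of $P_r$ on $\mathcal P$ is

$$[\underline P_r,\overline P_r]\cap\sum_{n\text{ child of }r}f_{nr}(X_n).$$

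All these sets are compact intervals. Hence $P_r$ can be maximized in $O(m)$ operations, and this remains true after some injections have been fixed at jointly feasible values.

For $j=1,\dots,\kappa$, we list the pairs $(K',u)$ where $K'\subset K$ has $j$ elements and $u$ is a priority vector for $K'$. They are obtained from the previous list by fixing the injections of a pair and maximizing one more injection. Duplicates are removed by sorting.

By the bound of the third step, applied to each $K'$, there are at most $\sum_j\binom\kappa j8^j=9^\kappa$ pairs in total. Each pair produces at most $\kappa$ candidates. Each candidate costs $O(m)$ operations to compute and $O(\kappa^2)$ to sort. Since $\kappa\le m$, the bound follows. □

Corollary 1 and Theorems 2 and 3 give a global method.

**Corollary 2** *Suppose that $\Sigma$ is a tree, that A₁ and A₂ hold, and that $J$ is a signed cost with $J^-$ quasi-concave. Let $y$ minimize $J^+$ on $\mathcal R_L$, and let $u$ minimize $J^-$ among the priority vectors. Then $(u,y)$ is a solution of $(\mathrm{OPF})$.*

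For a linear cost, one solves the SDP relaxation as it stands, whatever the rank of its solution. One keeps its injections on $L$, and replaces those on $K$ by the best priority vector. The flows, and therefore the angles, follow by elimination.

### 6.3 Ordering by price

When $\kappa$ is large, one may wish to compute a single priority vector, which takes $O(\kappa m)$ operations. Suppose that $\overline\theta_{ik}<\arctan(b_{ik}/g_{ik})$ on every line. We set

$$\gamma_{ik}=\frac{b_{ik}+g_{ik}\tan\overline\theta_{ik}}{b_{ik}-g_{ik}\tan\overline\theta_{ik}},$$

and we denote by $\Gamma_{ik}$ the product of these numbers along the path between two nodes $i$ and $k$.

Let $J^-(u)=-\sum_{i\in K}c_iu_i$ with $c_i>0$. Up to a constant, this is the curtailment cost $D(u)=\sum_{i\in K}c_i(\overline P_i-u_i)$.

**Proposition 1** *Let $\rho\ge1$, and let $\sigma$ be an ordering of $K$ such that $\Gamma_{ik}c_i\le\rho\,c_k$ whenever $k$ precedes $i$. Then $D(u^\sigma)\le\rho\min_{\mathcal P_K}D$.*

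Ordering by decreasing $c_i$ is therefore within a factor $\max_{i,k\in K}\Gamma_{ik}$ of the optimum. It is optimal when the prices are far enough apart to allow $\rho=1$.

*Proof* Let $u'$ minimize $D$ and let $y\in\mathcal Y$. By Theorem 1, $P=(u^\sigma,y)$ and $P'=(u',y)$ belong to $\mathcal P$. Let $\Delta=F'-F$ be the difference of their flows.

By (4), each line satisfies $\Delta_{ki}=-\lambda\Delta_{ik}$ for some $\lambda\in[1/\gamma_{ik},\gamma_{ik}]$. As $\Sigma$ is a tree, we can choose weights $w_i>0$ such that $w_i\Delta_{ik}+w_k\Delta_{ki}=0$ on each line, and $w_k\le\Gamma_{ik}w_i$ for all nodes $i,k$.

The numbers $w_i\Delta_{ik}$ form a lossless flow, with net outflow $w_i(P'_i-P_i)$ at node $i$. We decompose it into paths from its sources to its sinks, along edges where $\Delta>0$. If a path $\pi$ of amount $s_\pi$ goes from $i$ to $k$, then $i,k\in K$, and $i\to k$ for $P$. By (6), $k$ precedes $i$, so that $c_k/w_k\ge c_i/(\rho w_i)$. Summing over the paths, we obtain

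$$D(u^\sigma)-D(u')=\sum_\pi s_\pi\Big(\frac{c_i}{w_i}-\frac{c_k}{w_k}\Big)\le\Big(1-\frac1\rho\Big)\sum_{i\in K}c_i\max(P'_i-P_i,0)\le\Big(1-\frac1\rho\Big)D(u^\sigma).$$

This is the claimed inequality. □

## 7 Numerical example and hardness

In this section, $V_i=1$ for all $i$. A *line of size $a$* has $g=5a$, $b=10a$ and $\cos\overline\theta=4/5$, so it satisfies A₁. Its arc goes from $(-5a,7a)$ to $(7a,-5a)$ through $(0,0)$, and its maximal loss is $2a$.

The *unused loss* $d(x)=2a-x-f(x)$ is concave on $[-5a,7a]$. It vanishes only at the two ends, and $d(0)=2a$. Consequently,

$$d(x)\ge\tfrac27\min(x+5a,\ 7a-x).\tag{7}$$

### 7.1 A network of four nodes

We take the path $1\sim2\sim3\sim4$ with lines of size 1, and

$$J(P)=-9P_1-10P_2+55P_3+41P_4,\qquad \mathcal B=[0,3]\times[0,7]\times[-10,0]\times[0,7].$$

The angle with $\tan\theta=7/24$ gives $f(3)=-2.6$.

On the arc, $55F_{34}+41F_{43}=480(1-\cos\theta_{43})-140\sin\theta_{43}$ is minimal at this angle. Hence $J^+$ is minimal for $F_{32}=-5$, $F_{34}=-2.6$ and $F_{43}=3$.

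In the relaxation, $P_1+P_2\le2+7$. The minimum of $J^-$ is reached with the non-physical flows $(F_{12},F_{21})=(2,0)$. The results are given in Table 1.

**Table 1** Relaxed solution and the two priority dispatches

| | $P_1$ | $P_2$ | $P_3$ | $P_4$ | $J^-$ |
|---|---|---|---|---|---|
| SDP relaxation (rank 2) | 2 | 7 | −7.6 | 3 | −88 |
| Ordering $(2,1)$, by price | 0 | 7 | −7.6 | 3 | −70 |
| Ordering $(1,2)$, optimal | 3 | 4.4 | −7.6 | 3 | −71 |

The relaxation is wrong at both negatively priced nodes and exact at the other two. The optimal solution curtails the node with the most negative price.

### 7.2 Hardness

We use two known facts.

- Partition asks whether $\kappa$ positive integers can be split into two groups of equal sum. It is NP-complete. Under the exponential time hypothesis, it cannot be decided in time $2^{o(\kappa)}$ times a polynomial in the input length (Jansen et al. 2016).
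- 3-Partition asks whether $3n$ integers in $]B/4,B/2[$, of sum $nB$, can be split into $n$ groups of sum $B$. It is strongly NP-complete (Garey and Johnson 1979).

The idea of encoding a subset sum in a star comes from Lehmann et al. (2016), who used reactive power constraints to prove that feasibility is NP-hard. The instances below are all feasible and have no such constraints.

**Theorem 4** *Consider the instances satisfying A₁ and A₂ in which the injections on $L$ are fixed and $J^-(u)=-\sum_{i\in K}u_i$.*

1. *On stars, computing the optimal value with an error of at most $1/2$ is NP-hard. Under the exponential time hypothesis, it cannot be done in time $2^{o(\kappa)}$ times a polynomial in the input length.*
2. *On meshed networks with phase shifters, deciding whether $(\mathrm{OPF})$ and $(\overline{\mathrm{OPF}})$ have the same value is strongly NP-hard, even for $\kappa=1$.*

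*Proof* 1. Let $a_1,\dots,a_\kappa$ be positive integers of sum $N$. We join a center $0$ to leaves $1,\dots,\kappa$ by lines of sizes $a_i$. The leaves form $K$ and have bounds $[-5a_i,7a_i]$. We fix $P_0=N$. This is feasible, because $\sum_iF_{0i}$ ranges over $[-5N,7N]$. On $\mathcal P$, we have

$$\sum_{i\in K}P_i=N-\sum_{i\in K}d_i(F_{0i}),$$

where $d_i$ is the unused loss of line $i$. This equals $N$ if and only if $F_{0i}=a_i\pm6a_i$ for all $i$. As $P_0=N$, this is possible if and only if the integers admit a partition.

Suppose that there is no partition. At an optimal point, at least one line is not at an end of its arc. Two such lines would give $i\to k$ and $k\to i$, contrary to Theorem 2 and (6). So there is exactly one, say line $i$.

The equation $P_0=N$ gives $F_{0i}\in a_i+6\mathbb Z$. Thus $F_{0i}$ is at distance at least 6 from both ends of its interval. By (7), the maximum of $\sum_{i\in K}P_i$ is at most $N-12/7$. An error of $1/2$ therefore suffices to decide Partition.

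2. Let $a_1,\dots,a_{3n}$ be an instance of 3-Partition, with $N=nB$ and $M=N+1$. We create a node for each item $j$, a node for each of the $n$ groups $l$, and a hub $r$. Item $j$ is joined to every group by a line of size $a_j$. The hub is joined to every other node by a line of size $M$. We set

$$z_j=(12-5n)a_j,\qquad z_l=(7n-12)B,$$

and we fix $P_q=z_q-5M$ for each $q\ne r$. We take $K=\{r\}$, with the redundant bounds $\pm28nM$. Up to a constant, $P_r$ is the total loss.

Let $s_q$ be the sum of the flows leaving $q\neq r$ on the item–group lines. Then $F_{qr}=-5M+z_q-s_q$. Both $s_q$ and $z_q$ lie in $[-5N,7N]$, so $F_{qr}<7M$. Flows on the item–group lines therefore extend to a feasible point if and only if $s\le z$. The line $\{q,r\}$ is at an end of its arc if and only if $s_q=z_q$.

The relaxed flows

$$(F_{jl},F_{lj})=\tfrac1n(7a_j,-5a_j)+\big(1-\tfrac1n\big)(-5a_j,7a_j)$$

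give $s=z$. Hence the relaxation reaches the maximal loss on every line. Lowering each $F_{lj}$ to $f_{jl}(F_{jl})$ gives physical flows with $s\le z$, so A₂ holds.

The two optimal values are thus equal if and only if there is a flow with $s=z$ and with every item–group line at an end of its arc. For a flow at the ends of the arcs, say that $j$ is assigned to $l$ when $F_{jl}=7a_j$. Then $s_j=z_j$ means that item $j$ is assigned to exactly one group, and $s_l=z_l$ means that the items assigned to $l$ have sum $B$. This is 3-Partition, and all the data are polynomially bounded in $n$ and $B$. □

In the first construction, take $\kappa$ even and all $a_i=1$. There are then $\binom{\kappa}{\kappa/2}$ minimizers, and each is a priority vector by Theorem 2. The number of priority vectors can therefore be exponential, independently of any complexity hypothesis.

## 8 Conclusion

We have described the signed Pareto-fronts of a feasible OPF problem with fixed voltage magnitudes, under the angle assumption A₁. Each is a product, and convexification changes only the factor attached to the negatively priced nodes. For a signed cost, a solution of high rank therefore still gives optimal injections at all the other nodes. On a tree with linear prices, the missing injections form one of at most $8^{\kappa-1}$ priority vectors.

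Some questions remain open:

- the best base of the exponential bound on the number of priority vectors, which lies between 2 and 8;
- the complexity of the problem on networks with few cycles and few negative prices;
- conditions under which the product structure survives variable voltage magnitudes or reactive power constraints.
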